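\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{{\mathbf E}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\Risk}{{\mathcal R}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\mes}{mes}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[On sharp lower bounds in confidence estimation]
{On sharp lower bounds in confidence estimation of a signal parameter: arbitrary convex sets and exact zones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

The H\'ajek--Le Cam theorem \cite{ha, ib} gives the exact lower bound for the error probabilities of estimators as long as these probabilities do not tend to zero. Bahadur's theory \cite{bah} treats exponentially small probabilities, but describes only their logarithms. This paper is concerned with the intermediate zone. A signal depending on $\theta\in\RR^d$ is observed in Gaussian white noise of level $\epsilon$, and we study estimation errors of order $u_\epsilon$, where $u_\epsilon\to0$ and $\epsilon^{-1}u_\epsilon\to\infty$. We ask for which confidence sets, and how far into this zone, the H\'ajek--Le Cam bound holds up to a factor $1+o(1)$.

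Bounds of this precision are due to Ermakov, who obtained them for an independent sample in \cite{er03, er12} and for a signal in white noise in \cite{er13}. His later papers \cite{er25, er26} deal with logarithmic asymptotics. For a scalar normal mean restricted to an interval the minimax problem was solved by Zeytinoglu and Mintz \cite{zm}. The result closest to ours is Theorem 2.5 of \cite{er13}. It states that every estimator satisfies
\begin{equation}\label{erm}
\liminf_{\epsilon\to 0}\inf_{\theta_0\in\Theta_0}\sup_{|\theta-\theta_0|<C_\epsilon u_\epsilon}
\frac{\PP_\theta(I^{1/2}(\theta_0)(\widehat\theta_\epsilon-\theta)\notin u_\epsilon\Omega)}
{\PP(\zeta\notin\epsilon^{-1}u_\epsilon\Omega)}\ge 1,
\end{equation}
where $I$ is the Fisher information, $\zeta$ is a standard Gaussian vector and $C_\epsilon\to\infty$. The set $\Omega$ has to be bounded, convex and centrally symmetric, with a $C^2$ boundary of nonvanishing curvature. For some $\lambda\le1$, the signal has to satisfy two expansions with remainders $O(|\theta-\theta_0|^{2+\lambda})$, and $I$ has to be H\"older of order $\lambda$. The zone is $u_\epsilon=o(\epsilon^{2/(2+\lambda)})$, so it ends at $\epsilon^{2/3}$ however smooth the signal is.

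\smallskip
We strengthen this theorem in three directions.

First, symmetry, smoothness and curvature of $\Omega$ are removed, together with both expansions of the signal (Theorem \ref{t2}). This follows from a nonasymptotic inequality with an explicit relative error (Theorem \ref{t1}). The inequality holds for all closed convex sets, all dimensions and all signals that are Lipschitz in the parameter.

Second, for symmetric sets we prove a lower bound in the \emph{whole} moderate deviation zone, assuming only continuous differentiability of the signal (Theorem \ref{t3}). As a consequence, (\ref{erm}) extends to $\lambda\le2$ (Theorem \ref{t4}). For smooth signals the zone thus grows from $o(\epsilon^{2/3})$ to $o(\epsilon^{1/2})$.

Third, these zones are exact (Theorem \ref{t5}). For smooth signals the Gaussian bound can fail at $u_\epsilon\asymp\epsilon^{1/2}$ whatever $\Omega$ is, and for a triangle it can fail already at $u_\epsilon\asymp\epsilon^{2/3}$. So symmetry is irrelevant below $\epsilon^{2/3}$ and cannot be dispensed with from that point on.

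\smallskip
The proofs use neither a linear approximation of the log-likelihood nor the chaining constructions of \cite{er12, er13}. They draw on several known ideas. Lemma \ref{l1} combines the integration by parts behind the van Trees inequality \cite{gl} with the Ornstein--Uhlenbeck interpolation familiar from Stein's method \cite{bar, got}. Lemma \ref{l2} is a multidimensional relative of Klaassen's spread inequality \cite{kl}. Lemma \ref{l3} averages two-point testing problems, as the Ziv--Zakai bounds do \cite{zz, bell, ts}. In that lemma the direction of the pair of points is selected by the data, and this recovers the factor in front of the exponential. A related reduction to thin sets directed along a linear statistic appears in \cite{er12, er13}.

\smallskip
The notation is as follows. Positive constants $C,c$ may change from line to line, $\chi(A)$ is the indicator of $A$, and $x'y$ is the inner product in $\RR^d$. We write $B(R)$ for the open ball of radius $R$ about zero and $\|\cdot\|$ for the norm of $L_2(0,1)$. Symmetric matrices are ordered as quadratic forms, and $I_d$ is the unit matrix. A convex body is a compact convex set with nonempty interior. The standard normal density and distribution function are $\varphi$ and $\Phi$, and
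$$
Q(x)=\PP(|\zeta|>x)=c_d\int_x^\infty s^{d-1}\varphi(s)\,ds .
$$
As $x\to\infty$,
\begin{equation}\label{Q}
Q(x)\sim c_d\,x^{d-1}\Phi(-x)\sim c_d\,x^{d-2}\varphi(x).
\end{equation}

\section{Lower bounds of efficiency and their zones}

\subsection{Lower bounds for sharp asymptotics. The case of an arbitrary convex set}

The observation is the process
\begin{equation}\label{model}
dY_\epsilon(t)=S(t,\theta)\,dt+\epsilon\,dw(t),\qquad t\in(0,1),
\end{equation}
where $w$ is a Wiener process, $\theta$ belongs to an open set $\Theta\subset\RR^d$, and $S(\theta)=S(\cdot,\theta)\in L_2(0,1)$. For a closed convex set $K\subset\RR^d$ put
$$
p(K)=\inf_{a\in\RR^d}\PP(\zeta+a\notin K).
$$
If $K=-K$, then $p(K)=\PP(\zeta\notin K)$ by Anderson's lemma \cite{an}.

\begin{theorem}\label{t1}
There is an absolute constant $C_0$ with the following property. Let $J$ be a positive definite matrix, let
$U=\{\theta:|J^{1/2}(\theta-\theta_0)|<\epsilon R\}\subset\Theta$, and suppose that
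\begin{equation}\label{lip}
\|S(\theta_1)-S(\theta_2)\|\le|J^{1/2}(\theta_1-\theta_2)|,\qquad \theta_1,\theta_2\in U.
\end{equation}
Let $K$ be a closed convex set with $p(K)=\Phi(-z)$, $2<z<\infty$. Then every estimator $\widehat\theta$ satisfies
\begin{equation}\label{main}
\sup_{\theta\in U}\PP_\theta\bigl(J^{1/2}(\widehat\theta-\theta)\notin\epsilon K\bigr)
\ge p(K)\Bigl(1-C_0\frac{\sqrt d\,\ln z}{z}-C_0\frac{d^2z^2}{R^2}\Bigr).
\end{equation}
\end{theorem}

The relative error tends to zero whenever $d=o(z^2/\ln^2z)$ and $R/(dz)\to\infty$, so the dimension may grow. The set $K$ may be a cylinder, which covers estimation with nuisance parameters.

In the remaining theorems the dimension $d$ and a convex body $\Omega$ are fixed, and
$$
u_\epsilon\to0,\qquad r_\epsilon:=\epsilon^{-1}u_\epsilon\to\infty,\qquad C_\epsilon\to\infty\qquad\text{as }\epsilon\to0 .
$$
We also fix a bounded set $\Theta_0$, possibly a single point, whose closure lies in $\Theta$. The following conditions are used.

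\smallskip
{\bf B1}. The map $S:\Theta\to L_2(0,1)$ has a Fr\'echet derivative $S_\theta(\theta)$ at every point. The matrix $I(\theta)=\int_0^1S_\theta(t,\theta)S_\theta'(t,\theta)\,dt$ is positive definite and continuous in $\theta$.

\smallskip
{\bf B2}. For $\theta_0\in\Theta_0$ and $|v|<c$ we have $I(\theta_0+v)\le(1+C|v|^\lambda)I(\theta_0)$.

\smallskip
Put $U_\epsilon=\{\theta\in\Theta:|I^{1/2}(\theta_0)(\theta-\theta_0)|<C_\epsilon u_\epsilon\}$ and define the local minimax risk
$$
\Risk_\epsilon(\theta_0)=\inf_{\widehat\theta}\sup_{\theta\in U_\epsilon}
\PP_\theta\bigl(I^{1/2}(\theta_0)(\widehat\theta-\theta)\notin u_\epsilon\Omega\bigr).
$$
Since $C_\epsilon$ may grow arbitrarily slowly, it does not matter whether one uses these ellipsoids or the balls in (\ref{erm}).

\begin{theorem}\label{t2}
Assume {\rm B1} and {\rm B2} with $0<\lambda\le1$, and let $\epsilon^{-2}u_\epsilon^{2+\lambda}\to0$. Then, for every convex body $\Omega$,
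\begin{equation}\label{bound}
\liminf_{\epsilon\to0}\inf_{\theta_0\in\Theta_0}\frac{\Risk_\epsilon(\theta_0)}{p(r_\epsilon\Omega)}\ge1 .
\end{equation}
If {\rm B2} holds with $C=0$, in particular if $I$ is constant, then {\rm(\ref{bound})} holds without the condition $\epsilon^{-2}u_\epsilon^{2+\lambda}\to0$.
\end{theorem}

\noindent{\bf Remark.} Conditions B1 and B2 follow from conditions A1 and A3 of \cite{er13}, with the remainders understood to be locally uniform in $\theta_0$, as in \cite{er12}. Hence Theorem \ref{t2} contains Theorem 2.5 of \cite{er13}. Condition A2 of that paper is not needed, and only boundedness and convexity are retained from A4.

\subsection{Lower bounds in the whole zone of moderate deviations. The case of a symmetric set}

Far in the zone the Fisher information at $\theta_0$ no longer determines the risk. Its place is taken by the distances between signals.

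\smallskip
{\bf B3}. The derivative $S_\theta(\theta)$ is continuous in $\theta$ in the norm of $L_2(0,1)$.

\smallskip
Let $\Omega=-\Omega$. Denote by $\omega$ the point at which a ray from zero with uniformly distributed direction meets $\partial\Omega$. In polar coordinates,
\begin{equation}\label{polar}
p(r\Omega)=\E\,Q(r|\omega|).
\end{equation}
Let $\vartheta$ be independent of $\omega$ and uniformly distributed on the ellipsoid $|I^{1/2}(\theta_0)(\theta-\theta_0)|<C_\epsilon u_\epsilon/2$.

\begin{theorem}\label{t3}
Assume {\rm B1} and {\rm B3}, and let $C_\epsilon u_\epsilon\to0$. The following bounds hold uniformly in $\theta_0\in\Theta_0$. For every symmetric convex body $\Omega$,
\begin{equation}\label{chord}
\Risk_\epsilon(\theta_0)\ge(1+o(1))\,
\E\,Q\Bigl(\frac{\|S(\vartheta+2u_\epsilon I^{-1/2}(\theta_0)\omega)-S(\vartheta)\|}{2\epsilon}\Bigr).
\end{equation}
With the infimum taken over all estimators $\widehat S$ with values in $L_2(0,1)$,
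\begin{equation}\label{intr}
\inf_{\widehat S}\sup_{\theta\in U_\epsilon}\PP_\theta(\|\widehat S-S(\theta)\|>u_\epsilon)\ge(1+o(1))\,\PP(|\zeta|>r_\epsilon).
\end{equation}
\end{theorem}

The Fisher--Rao distance between $\widehat\theta$ and $\theta$ is at least $\|S(\widehat\theta)-S(\theta)\|$. Thus, by (\ref{intr}), the Gaussian bound for Fisher--Rao balls holds in the whole zone.

\smallskip
\noindent{\bf Example.} Let $S(t,\theta)=\sqrt2\sum_{k=1}^d\cos(2\pi kt+\theta_k)$ and $\Omega=[-1,1]^d$. Here $I=I_d$. One coordinate of $\omega$ equals $\pm1$, so
$$
\tfrac14\|S(\vartheta+2u_\epsilon\omega)-S(\vartheta)\|^2=\sum_k\sin^2(u_\epsilon\omega_k)\le u_\epsilon^2|\omega|^2-(u_\epsilon^2-\sin^2u_\epsilon).
$$
By (\ref{Q}), (\ref{polar}) and $p(r\Omega)\sim2d\,\Phi(-r)$, the right-hand side of (\ref{chord}) is at least $(1+o(1))\,2d\,\Phi(-\epsilon^{-1}\sin u_\epsilon)$. On the other hand, the Fourier coefficients of $Y_\epsilon$ give the points $e^{i\theta_k}$ with planar noise of level $\epsilon$. The argument of such a point deviates from $\theta_k$ by more than $u_\epsilon$ only on the union of two half-planes at distance $\sin u_\epsilon$ from $e^{i\theta_k}$. Hence
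$$
\Risk_\epsilon(\theta_0)\sim2d\,\Phi(-\epsilon^{-1}\sin u_\epsilon).
$$
In this model (\ref{chord}) is attained in the whole zone, whereas (\ref{bound}) is attained only for $u_\epsilon=o(\epsilon^{1/2})$.

\smallskip
In (\ref{chord}) the linear part of $I(\theta)-I(\theta_0)$ can be removed by symmetrization. It is therefore enough to control second differences.

\smallskip
{\bf B4}. For $\theta_0\in\Theta_0$ and $|v|<c$ we have
$$
I(\theta_0+v)+I(\theta_0-v)\le2(1+C|v|^\lambda)I(\theta_0).
$$

This condition holds with $\lambda=2$ if $I$ is twice continuously differentiable.

\begin{theorem}\label{t4}
Assume {\rm B1}, {\rm B3} and {\rm B4} with $0<\lambda\le2$, and let $\epsilon^{-2}u_\epsilon^{2+\lambda}\to0$. Then {\rm(\ref{bound})} holds for every symmetric convex body $\Omega$.
\end{theorem}

\subsection{Attainability of the lower bound and exactness of the zones}

For the upper bound we need a two-sided condition.

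\smallskip
{\bf B5}. For $\theta_0\in\Theta_0$ and $|v|<c$ we have
$$
|I(\theta_0+v)-I(\theta_0)|+\|S_\theta(\theta_0+v)-S_\theta(\theta_0)\|^2\le C|v|^\lambda .
$$

It is satisfied under the assumptions of Theorem 2.5 of \cite{er13} (see Lemma 4.2 there).

\begin{theorem}\label{t5}
{\rm(i)} Assume {\rm B1} and {\rm B5} with $0<\lambda\le1$, and let $\epsilon^{-2}C_\epsilon^\lambda u_\epsilon^{2+\lambda}\to0$. Then $\Risk_\epsilon(\theta_0)\sim p(r_\epsilon\Omega)$ for every convex body $\Omega$, uniformly in $\theta_0\in\Theta_0$.

{\rm(ii)} Let $0<\lambda\le2$. There is a signal on $\Theta=\RR^d$ that satisfies {\rm B1}, {\rm B3}, {\rm B4}, and for $\lambda\le1$ also {\rm B2} and {\rm B5}, with the following property. For every convex body $\Omega$, if $C_\epsilon u_\epsilon\to0$, then
\begin{equation}\label{ce1}
\Risk_\epsilon(0)/p(r_\epsilon\Omega)\le\exp\{-c\,\epsilon^{-2}u_\epsilon^{2+\lambda}\}+o(1).
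\end{equation}

{\rm(iii)} Let $d=2$. There are a signal, polynomial in $\theta$ and satisfying {\rm B1} near zero, and an equilateral triangle $\Omega$ with the following property. If $C_\epsilon^5u_\epsilon\to0$ and $C_\epsilon^4\le r_\epsilon$, then
\begin{equation}\label{ce2}
\Risk_\epsilon(0)/p(r_\epsilon\Omega)\le\exp\{-\epsilon^{-2}u_\epsilon^3/2\}+o(1).
\end{equation}
\end{theorem}

By (ii), the condition $\epsilon^{-2}u_\epsilon^{2+\lambda}\to0$ in Theorems \ref{t2} and \ref{t4} cannot be weakened for any $\lambda$ or any $\Omega$. By (iii), symmetry cannot be omitted from Theorem \ref{t4} for any $\lambda>1$. We do not claim that (\ref{chord}) is attained for every signal.

\section{Proofs of Theorems \ref{t1} and \ref{t2}}

We use three classical Gaussian inequalities (see \cite{bo} and Chapter 2 of \cite{at}). In the first two, $\xi$ and $\xi_1$ are continuous centered Gaussian fields on a compact set.

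\smallskip
(a) If $\E(\xi(x)-\xi(y))^2\le\E(\xi_1(x)-\xi_1(y))^2$ for all $x,y$, then $\E\sup\xi\le\E\sup\xi_1$ (the Sudakov--Fernique inequality).

(b) If $\sup_x\E\,\xi^2(x)\le\sigma^2$, then $\PP(\sup\xi>\E\sup\xi+\sigma y)\le e^{-y^2/2}$ for $y>0$.

(c) If $\PP(\zeta\in A)\ge\Phi(x)$, then $\PP(\mathrm{dist}(\zeta,A)<t)\ge\Phi(x+t)$ for $t>0$ (the isoperimetric inequality).

\smallskip
We also need an elementary fact about maps that do not contract much. Let $\Lambda$ be a Borel map from a Borel subset of $\RR^d$ to $\RR^d$, or from the unit sphere to itself. Suppose that $|\Lambda(x)-\Lambda(y)|\ge\gamma|x-y|$ with $0<\gamma\le1$. Then
\begin{equation}\label{expand}
\int f(\Lambda(x))\,dx\le\gamma^{-d}\int f(x)\,dx,\qquad f\ge0 .
\end{equation}
Indeed, $\Lambda^{-1}$ is $\gamma^{-1}$-Lipschitz, so it increases $k$-dimensional Hausdorff measure at most $\gamma^{-k}$ times.

The plan of the proof of Theorem \ref{t1} is the following. We introduce a convex loss that is close to zero deep inside $K$ and starts to grow linearly at a distance of order $z^{-1}\ln z$ before $\partial K$. Its risk is bounded from below by the Gaussian risk and from above by a multiple of the probability of missing $K$. The two bounds have asymptotically the same constant. There are five steps.

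\smallskip
1. \emph{Reductions.} After an affine change of the parameter and division of $Y_\epsilon$ by $\epsilon$, we have $\epsilon=1$, $J=I_d$, $\theta_0=0$, and $S$ is $1$-Lipschitz on $B(R)$. Write $T$ for the estimator and put
$$
X=T-\theta,\qquad p=p(K),\qquad p_0=\sup_{|\theta|<R}\PP_\theta(X\notin K).
$$

We may suppose that $K$ is compact. Indeed, let $K_n=K\cap\{|x|\le n\}$. Then $p(K_n)\downarrow p(K)$, and by the Cauchy inequality
$$
\PP_\theta(X\notin K_n)\le p_0+e^{R^2/2}\,\PP_0^{1/2}(|T|>n-R).
$$
So the result for $K$ follows from the result for $K_n$ as $n\to\infty$.

We may also suppose that
\begin{equation}\label{small}
z^{-1}\sqrt d\,\ln z\le c_0,\qquad dz/R\le c_0,\qquad R\le z^4,
\end{equation}
where $c_0$ is a small absolute constant. If one of the first two inequalities fails, (\ref{main}) is trivial for large $C_0$. If $R>dz^2$, we replace $R$ by $dz^2\le z^4$, and the resulting term $C_0z^{-2}$ is absorbed by the other error term. By (\ref{small}), $z$ is large and $\sqrt d/z$ is small. All constants in the proof of Theorem \ref{t1} are absolute.

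Define the signed distance
$$
\delta(x)=\max_{|e|=1}\Bigl(e'x-\max_{y\in K}e'y\Bigr).
$$
This function is convex and $1$-Lipschitz, it tends to infinity with $|x|$, and $K=\{\delta\le0\}$. A maximizing $e$ is a subgradient, so $|\nabla\delta|=1$ almost everywhere. If $\delta(T)>R$, then $X\notin K$ for all $\theta\in B(R)$. On this event we replace $T$ by a fixed point of $K$, which does not increase $p_0$. Now $T$ is bounded and
\begin{equation}\label{trunc}
\delta(X)\le2R\le2z^4 .
\end{equation}

\smallskip
2. \emph{The loss and the a priori weight.} Put
$$
\beta=3z,\qquad \rho=z+2\sqrt d,\qquad b=6z^{-1}\ln z,\qquad g(t)=\min\{1,e^{-\beta(t-b)}\},
$$
and
\begin{equation}\label{loss}
\ell(x)=\int_{-\infty}^\infty g(t)\,\chi(\delta(x)>-t)\,dt .
\end{equation}
As a function of $\delta$, the loss $\ell$ has the positive nondecreasing derivative $g(-\delta)\le1$. Hence $\ell$ is convex and $1$-Lipschitz. Since $g(t+s)\ge g(t)e^{-\beta s}$ for $s\ge0$, we have
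\begin{equation}\label{loglip}
|\nabla\ell|\le\beta\ell\quad\text{a.e.},\qquad \ell(x+y)\le e^{\beta|y|}\ell(x).
\end{equation}

The smooth function $G(a)=\E\,\ell(\zeta+a)$ tends to infinity with $|a|$. Shifting $K$ and $T$ by the same vector, we may suppose that it attains its minimum $m$ at zero. Then
\begin{equation}\label{centre}
\E\,\nabla\ell(\zeta)=\E\,\zeta\ell(\zeta)=0 .
\end{equation}
We claim that
\begin{equation}\label{G}
G(a)-m\le9m\beta^2|a|^2\qquad\text{for }|a|\le1/\beta .
\end{equation}
Write $a=tv$ with $|v|=1/\beta$ and $0\le t\le1$. We have $G(a)=e^{-|a|^2/2}\E\,\ell(\zeta)e^{a'\zeta}$ and $e^{ty}-1-ty\le t^2(e^y+e^{-y})$. So (\ref{centre}) and (\ref{loglip}) give
$$
G(a)-m\le t^2e^{|v|^2/2}(G(v)+G(-v))\le2e^{3/2}t^2m,
$$
which proves (\ref{G}).

Let $\nu(x)=\min\{1,(1-x)_+\}$. For $0\le s\le1$ define
$$
\pi(\theta)=(R/2-|\theta|)_+^2,\qquad k_s(\theta)=\beta^2\nu(|\theta|-R/2-\beta s),\qquad \mu_s=\pi+s^2k_s .
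$$
The term $s^2k_s$ compensates for the unbounded logarithmic derivative of $\pi$. Put $\mu=\mu_1$ and $W=\int\mu\,d\theta$. By (\ref{small}), the closed $\rho$-neighborhood of the support of $\mu$ lies in $B(R)$. Further,
$$
\int\pi\,d\theta=\frac{R^2\mes B(R/2)}{2(d+1)(d+2)},\qquad \int k_1\,d\theta\le\beta^2\mes B(R/2+\beta+1).
$$
Therefore, again by (\ref{small}),
\begin{equation}\label{k1}
\int k_1\,d\theta\le Cd^2z^2R^{-2}\,W .
\end{equation}

\smallskip
3. \emph{The lower bound for the convex risk.}

\begin{lemma}\label{l1}
We have
$$
W^{-1}\int\mu(\theta)\,\E_\theta\,\ell(X)\,d\theta\ge m\,(1-Cd^2z^2R^{-2}).
$$
\end{lemma}

\begin{proof}
For $0<s<1$ put $\ell_s(x)=\E\,\ell(sx+\sqrt{1-s^2}\,\zeta)$. This function is smooth and convex, and its first and second derivatives are bounded. It satisfies the Ornstein--Uhlenbeck equation
\begin{equation}\label{OU}
s\,\partial_s\ell_s(x)=x'\nabla\ell_s(x)-\Delta\ell_s(x).
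\end{equation}
Define
$$
F(\theta,s)=\E_\theta\,\ell_s(T-\theta),\qquad V(\theta,s)=\E_\theta\,\nabla\ell_s(T-\theta).
$$
By (\ref{loglip}), $|V|\le s\beta F$. The measures $\PP_\theta$ are Lipschitz in $\theta$ in total variation, so $V$ is Lipschitz in $\theta$.

A Lipschitz map from a domain of $\RR^d$ to a Hilbert space is Fr\'echet differentiable almost everywhere (Rademacher's theorem, see Chapter 6 of \cite{bl}). Let $\theta$ be a point of differentiability of $S$, and let $\tau=\int_0^1S_\theta(t,\theta)\,dw(t)$. This is a centered Gaussian vector with covariance at most $I_d$, and $d\PP_{\theta+h}/d\PP_\theta=1+h'\tau+o(|h|)$ in $L_1(\PP_\theta)$. Hence
\begin{equation}\label{div}
\dv_\theta V=\E_\theta[\tau'\nabla\ell_s(X)]-\E_\theta\,\Delta\ell_s(X).
\end{equation}
For any nonrandom vector $a$, convexity gives
$$
(\tau+a-X)'\nabla\ell_s(X)\le\ell_s(\tau+a)-\ell_s(X).
$$
The vector $\zeta$ is distributed as $\tau$ plus an independent centered vector, so $\E_\theta\,\ell_s(\tau+a)\le\E\,\ell_s(\zeta+a)=G(sa)$. Combining these two inequalities with (\ref{OU}) and (\ref{div}), we obtain $\dv V+a'V\le s\,\partial_sF-F+G(sa)$, that is,
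\begin{equation}\label{diff}
s^2\,\partial_s\frac{F-m}{s}\ge\dv V+a'V-(G(sa)-m).
\end{equation}

Take $a=\nabla\pi/\mu_s$ in $B(R/2)$ and $a=0$ elsewhere. Almost everywhere in $B(R/2)$ we have $|\nabla\pi|=2\sqrt\pi$ and $\mu_s=\pi+s^2\beta^2$. Hence $s|a|\le1/\beta$ and $\mu_s|a|^2\le4$. By (\ref{G}),
$$
\int\mu_s\,(G(sa)-m)\,d\theta\le36\,ms^2\int k_1\,d\theta .
$$
We integrate by parts and use $\beta|\nabla k_s|=\partial_sk_s$ together with $|V|\le s\beta F$. This gives
$$
\int\mu_s(\dv V+a'V)\,d\theta=-s^2\int V'\nabla k_s\,d\theta\ge-s^3\int F\,\partial_sk_s\,d\theta .
$$

The function $Z(s)=s^{-1}\int\mu_s(F-m)\,d\theta$ is locally Lipschitz on $(0,1)$. By (\ref{diff}), the last two displays and $F\ge0$, for almost all $s$,
\begin{align*}
\frac{dZ}{ds}&\ge\int\bigl[(2k_s+s\,\partial_sk_s)(F-m)-sF\,\partial_sk_s-36\,mk_1\bigr]\,d\theta\\
&\ge-m\int(2k_s+s\,\partial_sk_s+36k_1)\,d\theta .
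\end{align*}
Here $\int_0^1(2k_s+s\,\partial_sk_s)\,ds=k_1+\int_0^1k_s\,ds\le2k_1$.

The function $\ell_s(x)$ is smooth in $(s,x)$ for $|s|<1$. By (\ref{centre}), $\ell_s(x)=m+O(s^2)$ as $s\to0$, uniformly on bounded sets. Since $X$ is bounded, $Z(0+)=0$. As $s\to1$, $\ell_s\to\ell$ locally uniformly. Thus
$$
\int\mu\,(\E_\theta\,\ell(X)-m)\,d\theta=Z(1-)\ge-38\,m\int k_1\,d\theta,
$$
and it remains to apply (\ref{k1}).
\end{proof}

4. \emph{The probability of a layer along $\partial K$.} Put
$$
A(t)=W^{-1}\int\mu(\theta)\,\PP_\theta(\delta(X)>-t)\,d\theta,\qquad q=p_0+p/z .
$$

\begin{lemma}\label{l2}
For $0<t\le\rho$ we have $A(t)\le q\exp\{(\rho+1)t+t^2/2\}$.
\end{lemma}

\begin{proof}
By Kolmogorov's criterion, $L_\theta=d\PP_\theta/d\PP_0$ has a version that is continuous in $\theta$. Fix $\theta$ in the support of $\mu$. Under $\PP_\theta$,
$$
\ln(L_\theta/L_{\theta+h})=\xi(h)+\tfrac12\|S(\theta+h)-S(\theta)\|^2,\qquad|h|\le t,
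$$
where $\xi$ is a centered Gaussian field with $\xi(0)=0$ and $\E(\xi(h)-\xi(h_1))^2\le|h-h_1|^2$. Comparing it with the field $h'\zeta$ by (a), we get $\E\sup\xi\le t\sqrt d$. By (b), the event
$$
D_\theta=\Bigl\{L_\theta\le e^{\rho t+t^2/2}\min_{|h|\le t}L_{\theta+h}\Bigr\}
$$
satisfies
\begin{equation}\label{Dtheta}
1-\PP_\theta(D_\theta)\le e^{-(\rho-\sqrt d)^2/2}\le e^{-(z+1)^2/2}\le p/z .
\end{equation}

Now fix the observation, and hence $T$. For almost all $\theta$ we can define
$$
\Lambda(\theta)=\theta-t\,\nabla\delta(T-\theta).
$$
The gradient of a convex function is monotone, so $\Lambda$ does not decrease distances. By convexity and $|\nabla\delta|=1$ we also have $\delta(T-\Lambda(\theta))\ge\delta(T-\theta)+t$. Put
$$
\mu^t(\theta)=\max_{|h|\le t}\mu(\theta+h),\qquad f(\theta)=\mu^t(\theta)L_\theta\,\chi(T-\theta\notin K),
$$
with $f=0$ outside $B(R)$. Then
$$
\mu(\theta)L_\theta\,\chi(\delta(T-\theta)>-t)\,\chi(D_\theta)\le e^{\rho t+t^2/2}f(\Lambda(\theta)).
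$$
We integrate in $\theta$, apply (\ref{expand}) with $\gamma=1$, and take the expectation under $\PP_0$. Together with (\ref{Dtheta}) this gives
$$
A(t)\le p/z+p_0\,e^{\rho t+t^2/2}\,W^{-1}\int\mu^t\,d\theta .
$$
The function $\mu^t$ is at most the function obtained from $\mu$ on replacing $R/2$ by $R/2+t$. This replacement multiplies $\int\pi\,d\theta$ by $(1+2t/R)^{d+2}$. It multiplies $\int k_1\,d\theta$ by at most $(1+2t/R)^d$, because $k_1$ is a mixture of indicators of balls of radii at least $R/2$. So $\int\mu^t\,d\theta\le e^tW$ by (\ref{small}), and the lemma follows.
\end{proof}

5. \emph{Comparison of the two bounds.} Put
$$
N=\int_0^{3b}g(t)e^{zt}\,dt\ge\frac{e^{zb}-1}{z}\ge\frac{z^5}{2}.
$$
For $t>0$ the set $\{\delta>-t\}$ contains the $t$-neighborhood of the complement of $K$. By (c),
$$
\PP(\delta(\zeta)>-t)\ge\Phi(-z+t)=\int_z^\infty\varphi(x)e^{xt-t^2/2}\,dx\ge p\,e^{zt-t^2/2}.
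$$
Hence, by (\ref{loss}),
\begin{equation}\label{mlow}
m\ge pNe^{-9b^2/2}.
\end{equation}

The left-hand side in Lemma \ref{l1} equals $\int g(t)A(t)\,dt$. We split this integral into four parts. The first is estimated by (\ref{trunc}), the second and third by Lemma \ref{l2}, and the fourth by $A\le1$:
\begin{gather*}
\int_{-\infty}^0gA\,dt\le2z^4p_0,\qquad
\int_0^{3b}gA\,dt\le qNe^{10\sqrt d\,b},\\
\int_{3b}^{\rho}gA\,dt\le q\int_{3b}^\infty e^{-3z(t-b)+2zt}\,dt=\frac qz,\qquad
\int_\rho^\infty gA\,dt\le e^{-3z(\rho-b)}\le p .
\end{gather*}
In the third estimate we used $\rho+1+\rho/2\le2z$. Now Lemma \ref{l1} and (\ref{mlow}) give, after division by $N$,
$$
(p_0+p/z)\bigl(e^{10\sqrt d\,b}+5/z\bigr)+2pz^{-5}\ge p\,e^{-9b^2/2}(1-Cd^2z^2R^{-2}).
$$
Since $\sqrt d\,b\le6c_0$, this implies (\ref{main}). Theorem \ref{t1} is proved.

\begin{proof}[Proof of Theorem \ref{t2}]
From now on we write $u=u_\epsilon$ and $r=r_\epsilon$. The body $\Omega$ contains a ball and is contained in a slab. Hence, for large $r$ and a sufficiently large constant $M_0$,
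\begin{equation}\label{rough}
\Phi(-Cr)\le p(r\Omega)\le\Phi(-cr),\qquad Q(M_0r)=o(p(r\Omega)).
\end{equation}

Decreasing $C_\epsilon$ does not increase the risk. So we may suppose that $C_\epsilon u\to0$ and, by B2, that
$$
I(\theta)\le J:=(1+\kappa)^2I(\theta_0)\quad\text{on }U_\epsilon,
$$
where $\kappa\ge0$ does not depend on $\theta_0$ and $\kappa r^2\to0$. If B2 holds with $C=0$, we take $\kappa=0$. The mean value inequality gives (\ref{lip}). Apply Theorem \ref{t1} with $K=(1+\kappa)r\Omega$ and $R=(1+\kappa)C_\epsilon r$. By (\ref{rough}), $z\asymp r$, and we obtain
$$
\Risk_\epsilon(\theta_0)\ge p((1+\kappa)r\Omega)\bigl(1-O(r^{-1}\ln r+C_\epsilon^{-2})\bigr).
$$
On $B(M_0r)$ the density of $\zeta/(1+\kappa)$ is at least $1-o(1)$ times the density of $\zeta$. Therefore $p((1+\kappa)r\Omega)\ge(1-o(1))(p(r\Omega)-Q(M_0r))$, and (\ref{bound}) follows from (\ref{rough}).
\end{proof}

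\section{Proofs of Theorems \ref{t3} and \ref{t4}}

We take $\epsilon^{-1}I^{1/2}(\theta_0)(\theta-\theta_0)$ as the new parameter and $\epsilon^{-1}(S(\theta)-S(\theta_0))$ as the new signal, and keep the letters $\theta$ and $S$ for them. The noise level becomes one, and $U_\epsilon$ becomes $B(R)$ with $R=C_\epsilon r$. The derivative of $S$ at zero is an isometry of $\RR^d$ into $L_2(0,1)$. By B3, the difference between $S$ and this isometry is $\eta$-Lipschitz on $B(R)$, where $\eta\to0$ uniformly in $\theta_0\in\Theta_0$. The estimates below depend on $\theta_0$ only through $\eta$.

Identify the range of the isometry with $\RR^d$. Write $S=(\psi,\sigma)$, where $\psi$ is the projection on this range and $\sigma$ is the orthogonal component. The maps $\psi(\theta)-\theta$ and $\sigma(\theta)$ are $\eta$-Lipschitz. The observation splits into
$$
y=\psi(\theta)+\zeta
$$
and an independent part $y^\perp$, which is the signal $\sigma(\theta)$ in white noise. Denote the law of $y^\perp$ by $\PP^\perp_\theta$.

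A \emph{pairing} is a map $\theta^*=\theta+a(\theta,e)e$, defined for $|\theta|\le3R/4$ and $|e|=1$, such that for a constant $M$ not depending on $\epsilon$
\begin{gather}
r/M\le a\le Mr,\qquad|a(\theta,e)-a(\theta_1,e_1)|\le M\eta|\theta-\theta_1|+Mr|e-e_1|,\label{p1}\\
a(\theta^*,-e)=a(\theta,e)\qquad\text{for }|\theta|\le R/2 .\label{p2}
\end{gather}
Below, $de$ is the uniform probability measure on the unit sphere.

\begin{lemma}\label{l3}
Let $\mathcal C=\mathcal C(y,y^\perp)$ be a jointly measurable confidence set that never contains both $\theta$ and $\theta^*$. Then $p_0=\sup_{|\theta|<R}\PP_\theta(\theta\notin\mathcal C)$ satisfies
$$
p_0\ge\frac{1+o(1)}{\mes B(R/2)}\int_{B(R/2)}\int Q\bigl(\|S(\theta^*)-S(\theta)\|/2\bigr)\,de\,d\theta,
$$
where $o(1)$ does not depend on $\mathcal C$.
\end{lemma}

\begin{proof}
Let $n(\theta,e)$ be the unit vector in the direction of $\psi(\theta^*)-\psi(\theta)$. Write $\psi(\theta^*)-\psi(\theta)=a(\theta,e)(e+v)$. Then $|v|\le\eta$ and, by (\ref{p1}), $v$ is $C\eta$-Lipschitz in $e$. The function $(e+v)/|e+v|-e$ is smooth in $(e,v)$ and vanishes at $v=0$. Hence $n(\theta,e)-e$ is also $C\eta$-Lipschitz in $e$, and (\ref{expand}) applies to the map $e\mapsto n(\theta,e)$ with $\gamma=1-C\eta$.

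Put $\alpha(\theta,y)=\PP^\perp_\theta(\theta\notin\mathcal C(y,y^\perp))$ and
$$
H(\theta,e)=c_d\int_0^\infty s^{d-1}\varphi(s)\,\alpha\bigl(\theta,\psi(\theta)+s\,n(\theta,e)\bigr)\,ds .
$$
If $n(\theta,e)$ were replaced here by $e$, the integral of $H$ with respect to $de$ would be $\PP_\theta(\theta\notin\mathcal C)$, written in polar coordinates. So (\ref{expand}) gives
\begin{equation}\label{H}
\int H(\theta,e)\,de\le(1+o(1))\,p_0,\qquad|\theta|\le3R/4 .
\end{equation}

Fix $\theta\in B(R/2)$ and $e$, and denote
$$
D_1=|\psi(\theta^*)-\psi(\theta)|,\quad D_2=\|\sigma(\theta^*)-\sigma(\theta)\|,\quad D=\|S(\theta^*)-S(\theta)\| .
$$
Then $D^2=D_1^2+D_2^2$ and $D_1\sim D\asymp r$. By (\ref{p2}), $n(\theta^*,-e)=-n(\theta,e)$. Therefore the rays in $H(\theta,e)$ and in $H(\theta^*,-e)$ both contain the segment
$$
y_s=\psi(\theta)+s\,n(\theta,e),\qquad0\le s\le D_1 .
$$
For each $s$ and each $y^\perp$, the set $\mathcal C(y_s,y^\perp)$ misses $\theta$ or $\theta^*$. Consequently
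\begin{align*}
\varphi(s)\alpha(\theta,y_s)+\varphi(D_1-s)\alpha(\theta^*,y_s)
&\ge\int\min\{\varphi(s)\,d\PP^\perp_\theta,\ \varphi(D_1-s)\,d\PP^\perp_{\theta^*}\}\\
&=\int_{-\infty}^\infty f(s,t)\,dt,
\end{align*}
where $f(s,t)=\min\{\varphi(s)\varphi(t),\varphi(s-D_1)\varphi(t-D_2)\}$.

Introduce orthonormal coordinates $(x_1,x_2)$ in the plane with origin $(D_1/2,D_2/2)$ and first axis along $(D_1,D_2)$. In these coordinates $f=\varphi(|x_1|+D/2)\varphi(x_2)$. The total mass of $f$ is thus $2\Phi(-D/2)$, and after normalization both coordinates have second moment at most one. By the Chebyshev inequality, the strip $|s-D_1/2|\le\sqrt r$ carries at least the fraction $1-2/r$ of this mass. On the strip both $s$ and $D_1-s$ equal $(1+o(1))D/2$. Using (\ref{Q}), we obtain, uniformly in $\theta$ and $e$,
\begin{equation}\label{pair}
\begin{split}
H(\theta,e)+H(\theta^*,-e)&\ge(2+o(1))\,c_d\,(D/2)^{d-1}\Phi(-D/2)\\
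&=(2+o(1))\,Q(D/2).
\end{split}
\end{equation}

We integrate (\ref{pair}) over $\theta\in B(R/2)$ and over $e$. For fixed $e$, the map $\theta\mapsto\theta^*$ sends $B(R/2)$ into $B(R/2+Mr)$, and by (\ref{p1}) the bound (\ref{expand}) applies to it with $\gamma=1-M\eta$. Hence, by (\ref{H}), the integral of the left-hand side is at most
$$
(1+o(1))\,p_0\,\bigl(\mes B(R/2)+\mes B(R/2+Mr)\bigr).
$$
Since $R/r\to\infty$, this equals $(2+o(1))\,p_0\mes B(R/2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Put $r_1=r+r^{-2}$. The radial function $\varrho(e)=\max\{t:te\in\Omega\}$ is positive, even and Lipschitz on the sphere. So $a=2r_1\varrho(e)$ defines a pairing. For an estimator $T$ let $\mathcal C=\{\theta:T-\theta\in r\Omega\}$. The difference of two points of $\mathcal C$ lies in $2r\Omega$, while $\theta^*-\theta$ does not. Lemma \ref{l3} gives
$$
\Risk_\epsilon(\theta_0)\ge(1+o(1))\,\E\,Q\bigl(\|S(\vartheta+2r_1\omega)-S(\vartheta)\|/2\bigr).
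$$
Replacing $r_1$ by $r$ changes the argument of $Q$, which is of order $r$, by $O(r^{-2})$. By (\ref{Q}), this changes $Q$ by a factor $1+o(1)$, and (\ref{chord}) follows.

To prove (\ref{intr}), consider the function $\|S(\theta+ae)-S(\theta)\|$ for $r\le a\le3r$. It equals $a(1+O(\eta))$, and its derivative in $a$ is $1+O(\eta)$. It is $2\eta$-Lipschitz in $\theta$ and $6r$-Lipschitz in $e$. Hence the equation
$$
\|S(\theta+ae)-S(\theta)\|=2r_1
$$
has a unique root $a=a(\theta,e)$ in $[r,3r]$, and this root satisfies (\ref{p1}) with $M=12$. Uniqueness gives (\ref{p2}). By the triangle inequality, the set $\mathcal C=\{\theta:\|\widehat S-S(\theta)\|\le r\}$ never contains both $\theta$ and $\theta^*$. Lemma \ref{l3} now gives the lower bound $(1+o(1))Q(r_1)\sim Q(r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
We decrease $C_\epsilon$ so that $\kappa=C(C_\epsilon u)^\lambda$ satisfies $\kappa r^2\to0$. In the new coordinates put
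$$
h=2r\omega,\qquad D_\pm=\|S(\pm(\vartheta+h))-S(\pm\vartheta)\| .
$$
The variables $D_+$ and $D_-$ have the same distribution, and $D_\pm=|h|(1+O(\eta))$. By the Cauchy inequality and B4,
$$
D_+^2+D_-^2\le\int_0^1h'\bigl(I(\vartheta+th)+I(-\vartheta-th)\bigr)h\,dt\le2(1+\kappa)|h|^2=2|h|^2+o(1).
$$
Therefore, by (\ref{Q}), uniformly in $\vartheta$ and $\omega$,
$$
\frac{Q(D_+/2)+Q(D_-/2)}{2}\ge\bigl(Q(D_+/2)\,Q(D_-/2)\bigr)^{1/2}\ge(1+o(1))\,Q(r|\omega|).
$$
Taking expectations and using (\ref{chord}) and (\ref{polar}), we obtain (\ref{bound}).
\end{proof}

\section{Proof of Theorem \ref{t5}}

We return to the noise level $\epsilon$. After an affine change of the parameter, $\theta_0=0$ and $I(0)=I_d$. Put
$$
\psi(\theta)=\int_0^1S_\theta(t,0)(S(t,\theta)-S(t,0))\,dt .
$$
The statistic $y=\int_0^1S_\theta(t,0)(dY_\epsilon(t)-S(t,0)\,dt)$ equals $\psi(\theta)+\epsilon\zeta$. Denote by $\varphi_\epsilon$ the density of $\epsilon\zeta$.

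Choose a vector $a_\epsilon$ at which the infimum defining $p(r\Omega)$ is attained, and let $A$ be the complement of $u\Omega-\epsilon a_\epsilon$. Then $\PP(\epsilon\zeta\in A)=p(r\Omega)$. With $M_0$ from (\ref{rough}), put $A_0=A\cap\{|h|\le2M_0u\}$. All three statements follow from one lemma.

\begin{lemma}\label{l4}
Let $\Psi=\Psi_\epsilon$ be maps from $B(2C_\epsilon u)$ to $\RR^d$ such that $\Psi(x)-x$ is $o(1)$-Lipschitz and $\sup|\Psi-\psi|=o(u)$. Then
$$
\Risk_\epsilon(0)\le(1+o(1))\sup_{|\theta|<C_\epsilon u}\int_{A_0}\varphi_\epsilon\bigl(\Psi(\theta+h)-\psi(\theta)\bigr)\,dh+o(p(r\Omega)).
$$
\end{lemma}

\begin{proof}
For small $\epsilon$ the map $\Psi$ is injective. Let $T=\Psi^{-1}(y)$ if $y$ lies in its range, and $T=0$ otherwise. The estimator $\widehat\theta=T+\epsilon a_\epsilon$ satisfies $\widehat\theta-\theta\notin u\Omega$ exactly when $T-\theta\in A$.

If $|\zeta|\le M_0r$, then $h\mapsto h+y-\Psi(\theta+h)$ is a contraction of the ball $|h|\le2M_0u$ into itself, and its fixed point is $T-\theta$. Hence
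$$
\PP_\theta(T-\theta\in A)\le\PP_\theta(y\in\Psi(\theta+A_0))+Q(M_0r).
$$
It remains to use (\ref{rough}) and the change of variables $y=\Psi(\theta+h)$, whose Jacobian is $1+o(1)$.
\end{proof}

\emph{Proof of} (i). The lower bound is Theorem \ref{t2}, since B5 implies B2. By B5, Lemma \ref{l4} applies with $\Psi=\psi$. For a unit vector $e$, the Jacobi matrix $D\psi$ satisfies
$$
e'D\psi(\theta)e=\tfrac12\bigl(1+e'I(\theta)e-\|e'(S_\theta(\theta)-S_\theta(0))\|^2\bigr)\ge1-C|\theta|^\lambda .
$$
Hence $|\psi(\theta+h)-\psi(\theta)|\ge(1-\kappa)|h|$ for $|\theta|<C_\epsilon u$ and $h\in A_0$, where $\kappa=C(C_\epsilon u)^\lambda=o(r^{-2})$. The integrand in Lemma \ref{l4} is therefore at most $(1+o(1))\varphi_\epsilon(h)$. All estimates are uniform in $\theta_0\in\Theta_0$, and (i) follows.

\smallskip
In (ii) and (iii) we take $S(t,\theta)=\sum_{k=1}^d\psi_k(\theta)f_k(t)$, where $f_1,\dots,f_d$ are orthonormal, $\psi(0)=0$ and $D\psi(0)=I_d$. This agrees with the definition of $\psi$ above.

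\smallskip
\emph{Proof of} (ii). Let $\psi(\theta)=(1+|\theta|^\lambda)\theta$. Then
$$
D\psi(\theta)=(1+|\theta|^\lambda)I_d+\lambda|\theta|^{\lambda-2}\theta\theta',\qquad I=(D\psi)^2 .
$$
The matrix $D\psi-I_d$ is homogeneous of degree $\lambda$ and smooth away from zero. So $D\psi$ and $I$ are locally of class $C^{0,\lambda}$ if $\lambda\le1$, and of class $C^{1,\lambda-1}$ if $\lambda>1$. This gives the stated conditions for every bounded $\Theta_0$.

Each point $h\in A$ lies in a half-space contained in $A$. Hence $\Phi(-|h|/\epsilon)\le p(r\Omega)$, and $|h|\ge cu$ by (\ref{rough}). Furthermore,
$$
|\psi(\theta+h)-\psi(\theta)|\ge|h|\Bigl(1+\int_0^1|\theta+th|^\lambda\,dt\Bigr)\ge|h|(1+c|h|^\lambda).
$$
Thus $|\psi(\theta+h)-\psi(\theta)|^2\ge|h|^2+cu^{2+\lambda}$ on $A$, and Lemma \ref{l4} with $\Psi=\psi$ gives (\ref{ce1}).

\smallskip
\emph{Proof of} (iii). Identify $\RR^2$ with the complex plane, let $j$ run over the cube roots of unity, and put
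$$
\Theta=B(1/2),\qquad\psi(\theta)=\theta-\bar\theta^2,\qquad\Omega=\{x:\re(x\bar j)\le1\text{ for all }j\}.
$$
The eigenvalues of $I(\theta)$ are $(1\pm2|\theta|)^2$, so B1 holds. The function $a\mapsto\PP(\zeta+a\in r\Omega)$ is log-concave, being a convolution of log-concave functions \cite{pr}. It is also invariant under rotation by $2\pi/3$. So we may take $a_\epsilon=0$, and $p(r\Omega)\ge\Phi(-r)$.

Apply Lemma \ref{l4} with $\Psi(x)=\psi(x)+2ux$. For $x=\theta+h$ we have
$$
\Psi(x)-\psi(\theta)=h+(\bar h^2-2\bar x\bar h+2ux).
$$
Therefore
$$
|\Psi(x)-\psi(\theta)|^2\ge|h|^2+\Gamma,\qquad\Gamma=2\re h^3+4\re\bigl[x(u\bar h-h^2)\bigr].
$$
Here $|x|\le2C_\epsilon u$, and $u\bar h-h^2$ vanishes at the three points $h=uj$. For $h\in A_0$ choose $j$ with $\re(h\bar j)>u$. Then $|h|^2\ge u^2+|h-uj|^2$. There are two cases.

If $|h-uj|\le C_\epsilon^{-2}u$, then $\Gamma=2u^3+O(C_\epsilon^{-1}u^3)\ge u^3$ for small $\epsilon$. Such points contribute at most $\exp\{-\epsilon^{-2}u^3/2\}\,p(r\Omega)$ to the integral in Lemma \ref{l4}.

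If $|h-uj|>C_\epsilon^{-2}u$, we use $\Gamma=O(C_\epsilon u^3)=o(C_\epsilon^{-4}u^2)$ and obtain $|h|^2+\Gamma\ge u^2(1+C_\epsilon^{-4}/2)$. Since $C_\epsilon^4\le r$, such points contribute at most
$$
Cr^2\exp\{-r^2/2-r/4\}=o(\Phi(-r)).
$$
Adding the two contributions gives (\ref{ce2}). Theorem \ref{t5} is proved.

\bigskip
\noindent{\bf Summary.}
We study the sharp asymptotics of small noncoverage probabilities in estimation of a multidimensional parameter of a signal in Gaussian white noise of level $\epsilon$. A nonasymptotic H\'ajek--Le Cam bound with an explicit relative error is proved for all closed convex sets and all Lipschitz signals. For symmetric sets a lower bound is obtained in the whole zone of moderate deviations. For smooth signals the Gaussian bound holds for errors $o(\epsilon^{2/3})$ if the set is an arbitrary convex body, and for errors $o(\epsilon^{1/2})$ if it is symmetric. Neither zone can be enlarged.

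\end{document}
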